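\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\TMT}[1]{\mathsf{TMT}_{#1}}
\newcommand{\RTMT}[1]{\mathsf{RTMT}_{#1}}
\newcommand{\OTM}[1]{\mathsf{OTM}_{#1}}
\newcommand{\MON}[1]{\mathsf{MON}_{#1}}
\newcommand{\FST}{\mathsf{FST}}
\newcommand{\DCFL}{\mathrm{DCFL}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\Trans}{\operatorname{Trans}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\vis}{\operatorname{vis}}
\newcommand{\pop}{\mathrm{pop}}

\begin{document}

\title{Monotone Multi-Agent Collapse by Truncation:\\
A Short Proof of the Transcript Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Salishev showed that a fixed population of bounded-window agents that only
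append and copy visible blocks computes exactly the finite-state
transductions.  We derive this monotone collapse from one identity on words:
cutting a transcript to its last $r$ blocks before an append does not change
its last $r$ blocks afterwards.  The system may therefore cut its transcripts
after every round, and it is then a finite-state transducer.  The argument
covers all populations and radii at once, with no window encoding and no
preliminary theorem about single agents.

We also prove the rest of Salishev's hierarchy.  One two-round simulation of a
Turing-machine step gives both universality and the equivalence of agents with
channels.  The multi-stack normal form and the serialization of simultaneous
actions are not needed.
\end{abstract}

\section{Introduction}

A finite-precision Transformer with a bounded window is a finite table.  The
power of a system built around it depends on how the text outside the window
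is managed.  Salishev~\cite{Salishev} formalized this management layer and
classified it by the number of transcripts whose newest block can be deleted,
or \emph{popped}.  The main theorem of that paper says that without pop a fixed
population of cooperating agents is finite-state.

The proof in~\cite{Salishev} has three stages.  It encodes windows as stack
symbols and realizes each agent at radius one (Proposition~1), shows that one
agent is finite-state (Theorem~1), and then checks that the protocol acts on
the product of the agents' summaries (Theorem~2).  We ask:

\begin{quote}
How many of the intermediate constructions do the collapse, and the hierarchy
above it, require?
\end{quote}

\paragraph{Hierarchy summary}
The class $\TMT{k}$ has one controller and $k$ transcripts with pop, and
$\RTMT{k}$ is its pop-free part.  The class $\MON{m}$ has $m$ agents under a
monotone protocol, and $\OTM{k}$ has $k$ agents whose orchestrator may pop.
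Section~\ref{sec:model} gives the definitions.  The classification
of~\cite{Salishev} reads, for $m,k\ge1$,
\begin{align}
\Trans(\MON{m})&=\Trans(\RTMT{k})=\Trans(\FST),\label{eq:collapse}\\
\Trans(\OTM{k})&=\Trans(\TMT{k}),\label{eq:agents}\\
\Acc(\TMT{k})&=\RE\qquad(k\ge2),\label{eq:re}\\
\Acc(\TMT{1})&=\DCFL.\label{eq:dcfl}
\end{align}

\paragraph{Results and contributions}
We prove all four lines without using any result of~\cite{Salishev}.

\begin{enumerate}[leftmargin=1.5em]
\item \emph{Collapse by truncation.}
Theorem~\ref{thm:collapse} proves the main theorem~\eqref{eq:collapse} in one
stage.  The finite-state transducer is the given system, with its own step map,
run on truncated transcripts.

\item \emph{One simulation for two statements.}
Theorem~\ref{thm:universal} proves \eqref{eq:agents} and~\eqref{eq:re}
together.  The obstacle to~\eqref{eq:agents} is that a controller may change
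several transcripts in a round, whereas an orchestrator changes only one.  For
$k=1$ this is no difference.  For $k\ge2$ the orchestrator is already
universal, so no simulation of simultaneous actions has to be designed.

\item \emph{One transcript.}
Theorem~\ref{thm:dcfl} proves~\eqref{eq:dcfl} by a classical argument.  We
include it for completeness, together with the removal of the end marker, which
\cite{Salishev} leaves to the literature.
\end{enumerate}

\paragraph{Scope}
As in~\cite{Salishev}, the alphabets, control sets, visible radius, and
population are finite and independent of the input.  The step counts in
Proposition~2 of that paper are separate from the classification, and we do not
reprove them.

\section{Related Work}

\paragraph{Bounded windows}
The closest work is~\cite{Salishev}, to which the models and the statements
\eqref{eq:collapse}--\eqref{eq:dcfl} are due.  Our transducer remembers the
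same information as the one built there, namely the control states and the
visible blocks.  What we remove is the machinery used to reach it.  For a
single language model, Viriyasuthee takes the window as the state of an
automaton~\cite{Viriyasuthee}, and Zekri et al.\ take it as the state of a
Markov chain~\cite{Zekri}.  The idea goes back to definite automata and shift
registers~\cite{PerlesRabinShamir}.  Identity~\eqref{eq:cut} below says that
having the same last $r$ letters is a right-invariant equivalence in the sense
of the Myhill--Nerode theorem~\cite{RabinScott}.

\paragraph{Classical stack models}
Splitting a tape into two stacks is a textbook
construction~\cite[Ch.~7]{HopcroftUllman}, and \cite{Salishev} uses it for
universality.  We observe that it also settles~\eqref{eq:agents}.  End markers
can be removed because deterministic context-free languages are closed under
right quotient by regular sets~\cite{GinsburgGreibach}.  Our proof of that step
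is the predicting-machine argument of~\cite[Ch.~10]{HopcroftUllman}.

\paragraph{Context and agents}
Finite-state, pushdown, and universal levels for other agent models appear
in~\cite{Koohestani,Viriyasuthee}.  Cui, Wei, and He show that the power of a
fixed Transformer varies with its context manager~\cite{CuiWeiHe}.

\section{Model}
\label{sec:model}

\subsection{Transcript machines}

Fix finite alphabets $\Sigma$, $\Omega$, and $\Delta\ne\varnothing$ of inputs,
outputs, and blocks, and a radius $r\ge1$.  For $h\in\Delta^*$, let $\vis(h)$
be the suffix of $h$ of length $\min(r,|h|)$.  On tuples of words, $\vis$ and
concatenation act coordinatewise.

All machines follow the run convention of~\cite{Salishev}.  Each control state
has one of the statuses \emph{input}, \emph{internal}, and \emph{halt}.  On
input $w\in\Sigma^*$, a round in an input state consumes the next symbol $x$ of
$w{\dashv}$, where $\dashv$ is an end marker.  A round in an internal state
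consumes nothing and receives $x=\bot$.  A run is \emph{complete} if it reaches
a halting state with $\dashv$ consumed.  Early halts, requests for input beyond
$\dashv$, and infinite runs are incomplete.

The machine's \emph{transduction} maps $w$ to the emitted word if the run is
complete, and is undefined otherwise.  An \emph{acceptor} marks some halting
states as accepting, and accepts $w$ if the run is complete and ends in one of
them.  We write $\Trans(\mathcal C)$ and $\Acc(\mathcal C)$ for the
transductions and languages of a class $\mathcal C$.

\begin{definition}[Transcript machine]
\label{def:machine}
A \emph{transcript machine} has a finite control set $Q$, an initial state
$q_0$, and $n$ initially empty transcripts
$H=(H_1,\dots,H_n)\in(\Delta^*)^n$.  In a nonhalting state $q$, on symbol $x$,
it evaluates a fixed step map
\[
(q',U,o)=\delta(q,x,\vis(H)),
\]
where $U\in(\Delta^*\cup\{\pop\})^n$ and $o\in\Omega\cup\{\varepsilon\}$.  It
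enters $q'$ and emits $o$.  If $U_i$ is a word, it is appended to $H_i$.  If
$U_i=\pop$, the last block of $H_i$, if any, is deleted.  The machine is
\emph{pop-free} if $\delta$ never returns $\pop$.
\end{definition}

The case $n=0$ is the class $\FST$ of deterministic finite-state transducers.
The class $\TMT{k}$ is the case $n=k$, $r=1$, with every
$U_i\in\Delta\cup\{\varepsilon,\pop\}$.  These values are called push, stay,
and pop in~\cite{Salishev}, where an empty view is written $\#$.  The pop-free
members of $\TMT{k}$ form $\RTMT{k}$.

\subsection{Monotone orchestration}

An \emph{agent} is a pop-free machine with one transcript that appends at most
one block per round.  Agents in a system have no input of their own: a called
agent receives the system's current symbol $x$.  The \emph{joint state} of a
system lists the states of its controller and its agents.

\begin{definition}[$\MON{m}$]
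\label{def:mon}
A \emph{monotone system} has $m$ agents, with transcripts $H_1,\dots,H_m$, and
a finite controller whose state determines status and acceptance.  From the
joint state, $x$, and $\vis(H)$, the controller deterministically chooses its
next state, at most one output symbol, and at most one of these actions:
\begin{enumerate}[label=(M\arabic*),leftmargin=2.8em]
\item run one round of an agent whose status equals the controller's;
\item append a block to a transcript;
\item copy a visible block to the end of another transcript.
\end{enumerate}
\end{definition}

The definition in~\cite{Salishev} takes $r=1$ and reaches larger radii by
recoding.  We allow any fixed $r$ from the start.

\subsection{Orchestration with pop}

\begin{definition}[$\OTM{k}$]
\label{def:otm}
An \emph{orchestrated transcript machine} has $k$ agents of radius one and a
finite controller.  The joint state determines status and acceptance.  From
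the joint state, $x$, and $\vis(H)$, the controller deterministically chooses
its next state, at most one output symbol, and one of these actions:
\begin{itemize}[leftmargin=1.5em]
\item $\mathrm{idle}$ does nothing;
\item $\mathrm{step}(i)$ advances the state of agent $i$ and changes no
transcript;
\item $\mathrm{push}(i,b)$ advances that state and appends $b$ to $H_i$;
\item $\mathrm{route}(i,j)$, for $i\ne j$, appends $\vis(H_i)$ to $H_j$;
\item $\pop(i)$ deletes the last block of $H_i$, if any.
\end{itemize}
\end{definition}

\section{Theoretical Results}

\subsection{Truncation gives the collapse}

\begin{theorem}[Monotone collapse]
\label{thm:collapse}
Every pop-free transcript machine is simulated round for round by a
finite-state transducer.  For all $m,k\ge1$ and every fixed radius,
\[
\Trans(\MON{m})=\Trans(\RTMT{k})=\Trans(\FST).
\]
\end{theorem}

\begin{proof}
For all words $h$ and $u$,
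\begin{equation}
\label{eq:cut}
\vis(hu)=\vis(\vis(h)\,u),
\end{equation}
because either $\vis(h)=h$, or $\vis(h)\,u$ is a suffix of $hu$ of length at
least $r$.

Make the given machine truncate its transcripts after each round.  Its rounds
become
\[
(q,V)\longmapsto(q',\vis(VU)),\qquad (q',U,o)=\delta(q,x,V).
\]
There are finitely many pairs $(q,V)\in Q\times(\Delta^{\le r})^n$, so this is
a finite-state transducer, with status and acceptance read from $q$.  Both
machines start in $q_0$ with empty transcripts.  From $(q,H)$ and
$(q,\vis(H))$ they receive the same symbol, evaluate the same entry of
$\delta$, and emit the same output.  By~\eqref{eq:cut} they arrive at $(q',HU)$
and $(q',\vis(HU))$.  Hence their runs agree in every round.

A monotone system is a pop-free transcript machine whose control is the joint
state, since each of (M1)--(M3) appends at most one block, and that block and
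the new states are functions of the joint state, $x$, and $\vis(H)$.  Members
of $\RTMT{k}$ are pop-free by definition.  Conversely, a finite-state
transducer lies in either class as a controller that calls no agent and changes
no transcript.
\end{proof}

\begin{remark}[Copying whole transcripts]
The reason given for~\eqref{eq:cut} also gives
$\vis(thu)=\vis(t\,\vis(h)\,u)$ for every word $t$.  So the proof still works
if $\delta$ may replace each $H_i$ by any concatenation of blocks and entire
old transcripts, as in the register updates of streaming string
transducers~\cite{AlurCerny}.  The truncated machine evaluates the same
concatenation on $V$ and applies $\vis$.  Thus the collapse survives when a
fixed population copies or merges whole transcripts, hidden blocks included, or
replaces a transcript by a summary of what is visible.
\end{remark}

\subsection{Universality gives the agent/channel equivalence}

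We use Turing machines that follow the run convention of
Section~\ref{sec:model} and have one two-way infinite, initially blank work
tape.  In each round, the state, $x$, and the scanned symbol determine a new
state, an output in $\Omega\cup\{\varepsilon\}$, a symbol to write, and a move
left or right.  Such a machine can copy its input to the tape, run an ordinary
one-tape machine, and print the result.  These machines therefore compute
exactly the partial computable functions and accept exactly $\RE$, the
recursively enumerable languages.

\begin{theorem}[Agents, channels, and universality]
\label{thm:universal}
For every $k\ge1$, the classes $\OTM{k}$ and $\TMT{k}$ have the same
transductions and languages.  For $k\ge2$ these are the partial computable
functions and $\RE$.
\end{theorem}

\begin{proof}
Call a member of $\TMT{k}$ \emph{serial} if in each round at most one $U_i$
differs from $\varepsilon$.  A member of $\OTM{k}$, with its joint state as
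control, is a serial member of $\TMT{k}$.  Conversely, a serial member of
$\TMT{k}$ is a member of $\OTM{k}$ that has one-state agents and uses only
idle, push, and pop.  Every member of $\TMT{1}$ is serial, which settles $k=1$.

Let $k\ge2$.  A Turing machine can run any member of $\TMT{k}$, whose step map
is a finite table.  Both claims thus follow once a serial machine with two
transcripts simulates an arbitrary Turing machine.

Let $\Delta$ be the tape alphabet.  Keep the Turing state $q$ and the scanned
symbol $s$, initially blank, in a control state $(q,s)$ with the status and
acceptance of $q$.  Maintain the invariant that the tape reads
$H_1\,s\,H_2^{\mathrm{rev}}$, padded with blanks.  A step that writes $s'$,
emits $o$, enters $q'$, and moves right takes two rounds:
\begin{enumerate}[leftmargin=1.5em]
\item receive $x$, append $s'$ to $H_1$, emit $o$, and enter an internal state
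recording $q'$ and the direction;
\item pop $H_2$ silently and enter $(q',b)$, where $b$ is the popped block, or
the blank if $H_2$ was empty.
\end{enumerate}
For a left move, exchange $H_1$ and $H_2$.  Each round acts on one transcript.
The two rounds restore the invariant, and they consume and emit exactly what
the Turing step does.
\end{proof}

\subsection{One transcript with pop}

A deterministic pushdown automaton (DPDA) starts with one symbol on its stack.
Each move reads a letter or $\varepsilon$, changes state, and replaces the top
symbol by a word.  For a given state and top symbol there is either one
$\varepsilon$-move and no other move, or at most one move per letter and no
$\varepsilon$-move.  The DPDA accepts $w$ if it can be in a final state having
read exactly $w$.  There is no end marker.  The accepted languages form
$\DCFL$.

\begin{theorem}[One transcript]
\label{thm:dcfl}
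$\Acc(\TMT{1})=\DCFL$.
\end{theorem}

\begin{proof}
Given a DPDA, keep its stack in the transcript, so that a move is one pop
followed by boundedly many pushes.  Push the initial stack symbol, read the
first symbol $x$ of $w{\dashv}$ into the control, and repeatedly apply the
first applicable rule:
\begin{enumerate}[leftmargin=1.5em]
\item if $x={\dashv}$ and the DPDA state is final, accept;
\item if an $\varepsilon$-move is available, make it;
\item if a move on $x$ is available, make it and read the next $x$;
\item halt without accepting.
\end{enumerate}
While $x={\dashv}$, this loop runs through the configurations that the DPDA
reaches having read exactly $w$.  So it accepts the same language.

Conversely, let $A\in\TMT{1}$ be an acceptor.  For $h\in\Delta^*$, let $G(h)$
be the set of pairs $(q,z)\in Q\times\{\dashv,\varepsilon\}$ such that $A$
accepts from state $q$ with unread input $z$ and transcript $h$.  The run from
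$(q,z,hb)$ does not depend on $h$ until this $b$ is popped.  If that happens,
the run is at $(q',z',h)$, with $(q',z')$ independent of $h$, and it accepts
exactly when $(q',z')\in G(h)$.  Hence $G(hb)$ is determined by $G(h)$ and $b$.

Since $G$ takes finitely many values, a DPDA can store a block $b$ lying above
$h$ as $(b,G(hb))$, over a bottom symbol that carries $G(\varepsilon)$ and is
never removed.  It imitates internal rounds of $A$ by $\varepsilon$-moves.  In
an input state $q$ with transcript $H$, it first makes an $\varepsilon$-move to
a final copy of $q$ if $(q,\dashv)\in G(H)$, and to a nonfinal copy otherwise.
From the copy it imitates the input round on the next letter of $\Sigma$.  No
other state is final, and halting states have no moves.  This DPDA accepts $w$
exactly when $A$, having read $w$, requests another symbol and goes on to
accept when given $\dashv$.  That is the condition for $A$ to accept $w$.
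\end{proof}

\begin{remark}[Larger radii with pop]
A fixed radius $r$ adds no power here either.  A radius-one machine learns the
last $r$ blocks of a transcript by popping them into its control and pushing
them back, in silent internal rounds.
\end{remark}

\section{Discussion}

\paragraph{What has been removed}
Table~\ref{tab:compare} lists the ingredients of the two treatments.  The last
stage of the original collapse proof is short, but it rests on the two stages
before it.  Identity~\eqref{eq:cut} replaces all three, because it holds for
every radius and does not depend on who chose the appended word.  Above the
collapse, the saving comes from the order of the argument.
In~\cite{Salishev}, universality of $\OTM{2}$ is deduced from the agent/channel
equivalence.  Proving universality directly makes the equivalence a
consequence.

\begin{table}[t]
\caption{Ingredients of the proofs.  Numbers in the middle column refer
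to~\cite{Salishev}.}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.19\linewidth}p{0.49\linewidth}p{0.21\linewidth}@{}}
\hline
Statement & Original proof & This proof\\
\hline
Collapse
& Window encoding and radius-one realization (Prop.~1); single-agent theorem
(Thm.~1); product of summaries (Thm.~2)
& Identity~\eqref{eq:cut}\\
Universality
& Multi-stack model and compilers (Def.~2, Lemma~1); split tape
& Split tape\\
Agents and channels
& Serialization with stored pending transitions (Thm.~3)
& The same split tape\\
\hline
\end{tabular}
\end{table}

\paragraph{What cannot be removed}
Both proofs store the visible tuple, and in general any equivalent transducer
must do so.  Take $r=1$ and a two-state controller that silently appends $b$ to
$H_i$ on the letter $(i,b)$, emits $\vis(H_i)$ on the letter $i$, and halts
silently on $\dashv$.  For each $V\in(\Delta\cup\{\varepsilon\})^m$, choose a
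word $u_V$ of append letters that produces $V$.  The output on $u_V$ is defined
and empty, so after reading $u_V$ an equivalent finite-state transducer reaches
an input state having emitted nothing.  If $V_i\ne V'_i$, the outputs on
$u_V\,i$ and $u_{V'}\,i$ differ, so these states differ.  The transducer
therefore needs $(|\Delta|+1)^m$ states.  With one-state agents,
Theorem~\ref{thm:collapse} uses twice that number.

\section{Conclusion}

A monotone multi-agent system behaves identically when it discards all text
outside its windows, and it is then a finite-state transducer.  This proves
Salishev's collapse for every fixed population and radius.  With pop, one
transcript accepts the deterministic context-free languages.  Two transcripts
compute every partial computable function even when only one is changed per
round, so it does not matter whether one agent holds them or two.

\end{document}
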